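\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathrm{Ex}}

\begin{document}

\title{Associativity and Commutativity Force Superpolynomial Free Models in Epic Partial Horn Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Epic partial Horn logic (PHL) combines Datalog with equality saturation, and evaluating a theory means computing a free model.
  The usual rules for associativity and commutativity (AC) have exponentially large free models.
  We ask whether better rules exist when the inputs are plain expressions, with no order or disequality on their letters.

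  We prove that no finite epic PHL theory identifies exactly the AC-equivalent input expressions and has free models of polynomial size, whatever auxiliary sorts, functions and predicates it uses.
  For \emph{additive} theories we prove a lower bound of $2^{\Omega(n)}$ on a fixed family of inputs with $n$ distinct subexpressions.
  This covers all such theories with one sort, the function symbol $+$ and arbitrary predicates.
  If the operation has a unit, then the optimum among additive theories is $2^{\Theta(n)}$ for inputs of length $n$, and the usual rules attain it.
\end{abstract}

\section{Introduction}

\emph{Epic partial Horn logic} (epic PHL) \citep{phl,semantics} is a rule language over predicates and partial functions.
A rule, or \emph{sequent}, is an implication between conjunctions of the following atoms:
\begin{itemize}
  \item $P(t_1, \dots, t_n)$, stating that the terms $t_i$ are defined and satisfy a predicate.
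  \item $t \equiv t'$, stating that two terms are defined and equal.
  \item $t \downarrow$, stating that a term is defined.
\end{itemize}
The word \emph{epic} means that a conclusion may mention only variables of its premise.
\citet{semantics} shows that every input structure $X$ has a \emph{free model} $F(X)$, and that the small object argument constructs it in the manner of Datalog evaluation.
This is the semantics of the Eqlog engine \citep{algorithm}.
The language contains Datalog and equality saturation \citep{egg}, and it is close to the core of egglog \citep{egglog}.

An evaluation that runs to completion has to store $F(X)$, so the size of $F(X)$ bounds its cost from below.
\citet[Section~3.3]{semantics} controls this size for \emph{surjective} theories, which never create an element: their free models have at most as many elements as the input.
The natural next step is to let theories create polynomially many elements.
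We show that this is not enough for a basic task of equality saturation, that of comparing two sums.

Consider \emph{expressions} built from letters and a binary operation $+$.
A finite set of expressions determines an input, its \emph{term structure}, whose elements are the subexpressions.
A theory \emph{decides AC} if, on every such input, the free model identifies two subexpressions precisely when they have the same \emph{content}, that is, the same multiset of letters.
If expressions may also contain a unit $0$, whose content is empty, then we say that the theory \emph{decides ACU}.
The usual rewrite rules form the theory $T_\mathrm{AC}$ with the sequents
\[
  x + y \downarrow \implies x + y \equiv y + x,
  \qquad
  (x + y) + z \downarrow \implies (x + y) + z \equiv x + (y + z).
\]
The theory $T_\mathrm{ACU}$ has the further sequent $x + 0 \downarrow \implies x + 0 \equiv x$.

\begin{proposition}
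  \label{prop:standard}
  The theory $T_\mathrm{AC}$ decides AC, and $T_\mathrm{ACU}$ decides ACU.
  In both cases, the free model over a set of expressions with $n$ symbols in total has at most $2^n$ elements.
\end{proposition}
\begin{proof}
  Let $X$ be the term structure, and let $Y$ be the set of all submultisets of contents of the given expressions.
  Then $|Y| \leq 2^n$.
  Let a sum be defined in $Y$ if its value belongs to $Y$, and interpret $0$ as the empty multiset.
  Since $Y$ is closed under submultisets, it is a model.
  Hence the content map $X \to Y$ extends to $F(X) \to Y$.
  It suffices to show that this extension is injective.

  Every element of $F(X)$ is the value of an expression (see Proposition~\ref{prop:basic}).
  Rewriting a subexpression by one of the rules keeps an expression defined and preserves its value.
  The reverse of associativity is a composite of rewrites:
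  \[
    a + (b + c) \to (b + c) + a \to b + (c + a) \to (c + a) + b \to c + (a + b) \to (a + b) + c.
  \]
  Thus two defined expressions with the same content rewrite to a common expression, and so they have the same value.
\end{proof}

On a sum of $m$ distinct letters, $T_\mathrm{AC}$ does create all $2^m - 1$ subsums.
This blow-up is well known, and it has led to proposals that build AC into the engine \citep{zucker,rosin}.
However, AC-equivalence is very easy to test, and PHL leaves much room for writing a more economical theory.
Rules can be guarded by recursively computed predicates, and they can build auxiliary data structures.
Our results limit what can be gained in this way.
Let $T$ be a finite epic PHL theory.
\begin{enumerate}
  \item
    If $T$ decides AC, then the size of its free models is not bounded by any polynomial in the length of the input (Proposition~\ref{prop:superpolynomial}).
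    There is no restriction on auxiliary sorts, function symbols or predicates.
  \item
    If $T$ decides AC and is \emph{additive}, then for all large $m$ its free model has at least $2^m$ elements on an input with $O(m)$ distinct subexpressions (Proposition~\ref{prop:exponential}).
    This input has polynomial length and does not depend on $T$.
  \item
    If $T$ decides ACU and is additive, then for every $m \geq 1$ its free model has at least $2^m$ elements on some input of length at most $83m$ (Proposition~\ref{prop:unit}).
    Thus $T_\mathrm{ACU}$ is optimal among additive theories, up to the constant in the exponent.
\end{enumerate}
Roughly, a theory is additive if it has a non-trivial model in which all functions are affine (Definition~\ref{def:additive}).
This holds automatically if the only auxiliary symbols are predicates.
It also holds if arbitrary auxiliary data is used only to decide when valid rewrites are applied (Proposition~\ref{prop:additive-examples}).
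For theories that are not additive we prove only the superpolynomial bound, and we do not know whether an exponential one holds.

All three results concern inputs that carry no order or disequality on their letters, and they concern complete free models.
They do not apply to an engine that sorts summands by internal identifiers, or to an evaluation that is stopped early.

To our knowledge, no superpolynomial lower bound that covers all rule sets for AC has been published.
\citet{suciu} study whether equality saturation terminates.
\citet{bourgaux} show that terminating existential rules express all decidable queries that are closed under homomorphisms, but without a polynomial bound on the size of models.
For programs that create no elements, inexpressibility can be proved with pebble games \citep{atserias} or monotone circuits \citep{rudolph}.
A related algebraic result is that the embeddable partial commutative semigroups are not finitely axiomatizable \citep{dekov}.
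The new difficulty here is to control the elements that a theory creates.
Created elements also occur in choiceless polynomial time \citep{bgs}, whose counting extension is separated from polynomial time in a recent preprint \citep{openai}.
That separation does not give our result, because AC-equivalence can be tested by counting.
We use instead that $F$ acts on all morphisms of inputs, and not just on isomorphisms.

Several ideas in the proof are borrowed.
Hiding an inconsistency by moving it around a graph goes back to \citet{tseitin} and \citet{cfi}.
Bounding the support of an object by counting its images is the method of \citet{bgs}.
Our use of a three-dimensional grid is modelled on the loop-like excitations of the toric code in dimensions above two \citep{dennis}.
Partial operations that are associative only for short products are familiar from local Lie groups; see \citet{fernandes}.

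\textbf{Outline and Contributions.}
Section~\ref{sec:free} collects standard facts about free models and introduces \emph{tables}, a convenient form of input.

In Section~\ref{sec:twisted}, we associate a valid identity to the cubical grid.
We start from a model on which the cycles of the grid act, and in which every element is moved by few unit squares.
We then twist this model into one in which the identity fails.

In Section~\ref{sec:lower}, we show in two ways that small free models supply such a model.
In both cases, an element that is moved by many squares has many different images in the free model over a single small input.

\section{Free Models}
\label{sec:free}

We follow the terminology of \citet[Section~4]{semantics}.
Throughout, $T$ is a finite epic PHL theory over a finite signature.
The signature contains a sort $\Ex$ and a function symbol ${+} : \Ex \times \Ex \to \Ex$, and it is otherwise arbitrary.

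\subsection{Epic Theories}

A \emph{structure} has a carrier set for each sort, a relation for each predicate symbol, and a partial function for each function symbol.
\emph{Morphisms} preserve the relations and the graphs of the functions.
We write $|X|$ for the total number of elements of $X$.
When we describe a structure only by a set with a partial addition, all other carriers, relations and functions are empty.

A structure is a \emph{model} if every interpretation of a premise in $T$ also satisfies the corresponding conclusion.
For every structure $X$ there are a model $F(X)$ and a morphism $\eta : X \to F(X)$ through which each morphism from $X$ to a model factors uniquely \citep[Section~4.3]{semantics}.
In particular, $F$ is a functor.

\begin{definition}
  The theory $T$ has \emph{width} $k$ if every symbol, regarded as a relation symbol, has arity at most $k$, and at most $k$ distinct terms occur in each sequent, counting subterms.
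\end{definition}

Every finite theory has some width $k$, and $k \geq 3$ because of the symbol $+$.
A subset of a structure is \emph{closed} if it contains the value of every defined function application to its elements.
We equip closed subsets with the induced relations and functions.

\begin{proposition}
  \label{prop:basic}
  Models and free models have the following properties.
  \begin{enumerate}
    \item Products and directed colimits of models are models.
    \item A closed subset of a model is a model.
    \item Every element of $F(X)$ is the value of a term in the elements of $\eta(X)$.
    \item If $X$ is a directed union of structures $X_i$, then $F(X)$ is the directed colimit of the $F(X_i)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  1.\ Atoms are evaluated componentwise in a product.
  An interpretation of a premise in a directed colimit comes from some stage, where the conclusion holds.

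  2.\ A conclusion has no new variables, so the values of its terms lie in every closed subset that contains the values of the variables of the premise.

  3.\ The values of such terms form a closed subset $Y$, hence a model.
  The induced morphism $F(X) \to Y \subseteq F(X)$ is the identity, by uniqueness of factorizations.

  4.\ The colimit is a model by 1, and it has the universal property of $F(X)$.
\end{proof}

\subsection{Term Structures and Tables}

\begin{definition}
  The \emph{term structure} $X$ of a finite set of expressions consists of all their subexpressions.
  The sum of $a$ and $b$ is defined if the expression $a + b$ belongs to $X$, and then it is that expression.
  The \emph{length} of the input is the total number of symbols in the given expressions.

  The theory $T$ \emph{decides AC} if, for every term structure $X$ and all $a, b \in X$, we have $\eta(a) = \eta(b)$ if and only if $a$ and $b$ have the same content.
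\end{definition}

Nothing is required of $T$ on other inputs.
For example, a theory that decides the identities of commutative semirings or of abelian groups also decides AC.

\begin{definition}
  A \emph{table} is a finite set $Y$ of non-empty multisets of letters, together with a partial addition, such that the following conditions hold:
  \begin{enumerate}
    \item Every defined sum is the sum of multisets.
    \item Every element is a single letter or the value of a defined sum.
  \end{enumerate}
  The \emph{size} of $Y$ is the number of its elements plus the number of its defined sums.
\end{definition}

\begin{proposition}
  \label{prop:tables}
  Let $Y$ be a table of size $n$ whose elements have at most $\ell$ letters each.
  Then there is a term structure $X$ with at most $n$ elements and of length at most $2 \ell n$ such that $F(X) \cong F(Y)$ for every theory that decides AC.
  For every such theory, $\eta : Y \to F(Y)$ is injective.
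\end{proposition}
\begin{proof}
  Choose an expression $\tau(y)$ for each $y \in Y$ by induction on the number of letters.
  If $y$ is a letter, let $\tau(y) = y$.
  Otherwise let $\tau(y) = \tau(y_1) + \tau(y_2)$ for one defined sum $y_1 + y_2 = y$.
  Let $X$ consist of the $\tau(y)$ and of the expressions $\tau(y_1) + \tau(y_2)$ for all defined sums of $Y$.
  This set is closed under subexpressions and satisfies the stated bounds.

  The content map $X \to Y$ is a morphism that is surjective on elements and on defined sums.
  Hence morphisms out of $Y$ correspond to morphisms out of $X$ that identify expressions of equal content.
  If $T$ decides AC, then every morphism from $X$ to a model has this property.
  Thus $F(X) \cong F(Y)$.
  Injectivity holds because $X \to F(X)$ separates expressions of different content.
\end{proof}

\section{Twisted Models}
\label{sec:twisted}

In this section, we construct the identities that we use for all our lower bounds, and we give a criterion for a theory to miss them.
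Fix a power of two $w \geq 2$, and write $[w] = \{1, \dots, w\}$.

\subsection{The Cube Identity}

Let $Q$ be the grid graph with vertex set $[w]^3$, and let $E$ be its set of edges.
The graph is bipartite.
Let $V_0$ be the colour class of $v_0 = (1,1,1)$, and let $V_1$ be the other class.
Both classes have $w^3/2$ vertices.

\begin{definition}
  Take a letter $x_e$ for each $e \in E$ and one further letter $p$.
  For a vertex $v$, let
  \[
    r_v = ((((y_1 + y_2) + y_3) + y_4) + y_5) + y_6,
  \]
  where $y_1, \dots, y_6$ lists the letters $x_e$ of the edges at $v$, followed by as many copies of $p$ as needed.
  Let $s_w$ be the sum of the $r_v$ for $v \in V_0$, and let $t_w$ be the sum of the $r_v$ for $v \in V_1$, both bracketed as complete binary trees.
  We write $X_w$ for the term structure of $s_w$ and $t_w$.

  An element of $X_w$ is \emph{lower} if it is a subexpression of some $r_v$.
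  It is \emph{upper} if it is a sum of one or more of the $r_v$.
\end{definition}

Every element of $X_w$ is lower or upper, and only the $r_v$ are both.
Each letter $x_e$ occurs once in $s_w$ and once in $t_w$, and $p$ occurs $3w^3 - |E|$ times in each.
Thus $s_w$ and $t_w$ have the same content.

Orient all edges from $V_0$ to $V_1$, so that $\Z^E$ is the group of $1$-chains of $Q$.
For $\varphi \in \Z^E$ and $a \in X_w$, let $\varphi(a) \in \Z$ be the value of $a$ under $x_e \mapsto \varphi(e)$ and $p \mapsto 0$.
The coefficient of a vertex $v$ in the boundary $\partial \varphi$ is $\pm \varphi(r_v)$.
Hence the group of cycles of $Q$ is
\[
  \Gamma = \{ g \in \Z^E \mid g(r_v) = 0 \text{ for all } v \}.
\]
In particular, $g(a) = 0$ if $g \in \Gamma$ and $a$ is upper.

Let $J$ be the set of unit squares of $Q$.
Every vertex lies on at most $12$ squares.
Traversing a square $j \in J$ in a fixed direction gives a cycle $\gamma_j \in \Gamma$, whose values on the four edges are alternately $+1$ and $-1$.
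We use the standard fact that every cycle in a \emph{box}, that is, in a product of three intervals, is an integer combination of squares of that box.
In particular, the $\gamma_j$ generate $\Gamma$.

For $I \subseteq [w]$, let $E(I)$ be the set of edges with at least one endpoint in $I^3$.
The remaining edges are those of the induced subgraph $Q - I^3$.

\begin{proposition}
  \label{prop:cube}
  Let $I$ be a proper subset of $[w]$.
  \begin{enumerate}
    \item The graph $Q - I^3$ is non-empty and connected.
    \item Every cycle that vanishes on $E(I)$ is an integer combination of squares that are not contained in $I^3$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Call a number in $[w] \setminus I$ \emph{good}.
  Fix a good number $b$, and let $q = (b,b,b)$.
  Let $v$ be a vertex whose $i$th coordinate $v^i$ is good.
  Let $P(v,i)$ be a walk from $q$ to $v$ that first runs straight in direction $i$ until the $i$th coordinate is $v^i$, and afterwards keeps this coordinate fixed.
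  This walk avoids $I^3$, which proves 1.

  Let $B \subseteq \Gamma$ be generated by the squares that are not contained in $I^3$.
  Then $B$ contains every cycle in a box that avoids $I^3$.
  We regard walks as chains and compute modulo $B$.
  The class of $P(v,i)$ does not depend on the choice of the second part of the walk, because that part lies in a plane with a good coordinate.

  The class does not depend on $i$ either.
  Suppose that $v^i$ and $v^{i'}$ are good, and let $i''$ be the third direction.
  We may choose $P(v,i)$ to move in the directions $i, i', i''$ in this order, and $P(v,i')$ to move in the order $i', i, i''$.
  Their difference is a cycle in the plane whose $i''$th coordinate is $b$.
  We thus obtain a well-defined class $P(v)$ for each vertex $v \notin I^3$.

  Let $e$ be an edge of $Q - I^3$ from $u$ to $v$.
  There is a direction $i$ such that both $u^i$ and $v^i$ are good.
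  Indeed, if neither of the two coordinates shared by $u$ and $v$ is good, then the direction of $e$ has this property.
  The chain $P(u,i) + e - P(v,i)$ is a cycle in the box of all vertices with $i$th coordinate $u^i$ or $v^i$, since the two initial segments cancel outside this box.
  Hence $e$ is congruent to $P(v) - P(u)$.
  A cycle $g$ in $Q - I^3$ is therefore congruent to $\sum_v (\partial g)(v) P(v) = 0$.
\end{proof}

\begin{remark}
  The second part fails in dimension two, where a cycle can wind around a hole.
  This is our reason for working with a cube.
\end{remark}

No chain has $\varphi(r_{v_0}) = 1$ and $\varphi(r_v) = 0$ for all other $v$, because $\varphi(s_w) = \varphi(t_w)$.
Locally, however, these equations can be solved, and the solution is unique up to cycles.

\begin{definition}
  For a proper subset $I$ of $[w]$, let $\Phi_I$ be the set of all $\varphi \in \Z^E$ such that, for every $v \in I^3$,
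  \[
    \varphi(r_v) = \begin{cases} 1 & \text{if } v = v_0, \\ 0 & \text{otherwise.} \end{cases}
  \]
\end{definition}

Note that $I \subseteq I'$ implies $\Phi_{I'} \subseteq \Phi_I$.

\begin{proposition}
  \label{prop:local-solutions}
  Let $I$ be a proper subset of $[w]$.
  Then $\Phi_I$ is non-empty.
  For all $\varphi, \varphi' \in \Phi_I$, some $g \in \Gamma$ agrees with $\varphi' - \varphi$ on $E(I)$.
\end{proposition}
\begin{proof}
  The chain of a walk from $v_0$ to a vertex outside $I^3$ belongs to $\Phi_I$.

  Let $\psi$ be equal to $\varphi' - \varphi$ on $E(I)$ and zero elsewhere.
  Then $\partial \psi$ vanishes on $I^3$, and its coefficients sum to zero.
  Since $Q - I^3$ is connected, there is a chain $\psi'$ in $Q - I^3$ with $\partial \psi' = \partial \psi$.
  Take $g = \psi - \psi'$.
\end{proof}

\subsection{The Twisting Construction}

In the following proposition, one should think of $h(a,n)$ as the value of the expression $a$, shifted by $n$.

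\begin{proposition}[Twisting]
  \label{prop:twisting}
  Let $T$ have width $k$, let $r \geq 1$, and suppose that $w > 10kr$.
  Let $N$ be a model on which $\Gamma$ acts by automorphisms, such that every element of $N$ is moved by at most $r$ of the cycles $\gamma_j$.
  Suppose that there are elements $h(a,n) \in N_\Ex$, for $a \in X_w$ and $n \in \Z$, with the following properties:
  \begin{enumerate}
    \item \label{itm:sum} $h(a,n) + h(b,n')$ is defined and equal to $h(a + b, n + n')$ whenever $a + b \in X_w$.
    \item \label{itm:action} $g \cdot h(a,n) = h(a, n + g(a))$ for all $g \in \Gamma$.
    \item \label{itm:distinct} $h(s_w, 1) \neq h(t_w, 0)$.
  \end{enumerate}
  Then $\eta(s_w) \neq \eta(t_w)$ in $F(X_w)$.
\end{proposition}
\begin{proof}
  We construct a model $\tilde N$ and a morphism $X_w \to \tilde N$ that separates $s_w$ and $t_w$.

  \emph{Supports.}
  Call $I \subseteq [w]$ \emph{small} if $|I| \leq 5r$.
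  A union of at most $2k$ small sets is a proper subset of $[w]$.
  Say that $I$ \emph{supports} $y \in N$ if every cycle that vanishes on $E(I)$ fixes $y$.
  Since $\Gamma$ is abelian, $I$ then also supports $g \cdot y$ for all $g \in \Gamma$.

  Every $y \in N$ has a small support.
  Indeed, let $I$ consist of all numbers that occur as a coordinate of a vertex of a square that moves $y$.
  Each square contributes at most five numbers, so $I$ is small.
  All squares that are not contained in $I^3$ fix $y$, so $I$ supports $y$ by Proposition~\ref{prop:cube}.

  \emph{Sections.}
  A \emph{section} over a small set $I$ is a map $\xi$ from $\Phi_I$ to one of the carriers of $N$ such that
  \[
    \xi(\varphi') = g \cdot \xi(\varphi)
    \quad \text{whenever $g \in \Gamma$ agrees with $\varphi' - \varphi$ on $E(I)$.}
  \]
  If $\varphi \in \Phi_I$ and $I$ supports $y$, then there is a section over $I$ with $\xi(\varphi) = y$.
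  It is defined by the displayed equation.
  A suitable $g$ exists by Proposition~\ref{prop:local-solutions}, and two choices differ by a cycle that fixes $y$.

  Let $\xi_1, \dots, \xi_l$ be at most $2k$ sections, and let $K$ be the union of their small sets.
  By Proposition~\ref{prop:local-solutions}, the tuples $(\xi_1(\varphi), \dots, \xi_l(\varphi))$ for $\varphi \in \Phi_K$ lie in a single $\Gamma$-orbit.
  Hence an equality, a predicate or the graph of a function holds for one of these tuples if and only if it holds for all of them.
  In this case we say that it \emph{holds} for the sections.
  If $K \subseteq K' \subsetneq [w]$, then $\Phi_{K'}$ is a non-empty subset of $\Phi_K$, so the condition can be tested at any $\varphi \in \Phi_{K'}$.

  \emph{The structure $\tilde N$.}
  Call two sections equivalent if equality holds for them.
  We can test any $2k$ sections at a common $\varphi$.
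  It follows that equivalence is transitive, that predicates and graphs of functions respect it, and that the graphs are functional up to equivalence.
  Thus the equivalence classes of sections form a structure $\tilde N$.

  \emph{$\tilde N$ is a model.}
  Consider a sequent of $T$ and an interpretation of its premise in $\tilde N$.
  Choose a section representing the value of each term that occurs in the premise, including subterms.
  Let $K$ be the union of their small sets, and let $\varphi \in \Phi_K$.
  Evaluation at $\varphi$ gives an interpretation of the premise in $N$.
  Since $N$ is a model and the sequent is epic, the conclusion holds under this interpretation.

  Let $y_1, \dots, y_l$ be the values of the terms that occur only in the conclusion, and let $I_1, \dots, I_l$ be small supports for them.
  The set $K' = K \cup I_1 \cup \dots \cup I_l$ is a union of at most $k$ small sets.
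  Choose $\varphi' \in \Phi_{K'}$, and choose $g \in \Gamma$ that agrees with $\varphi' - \varphi$ on $E(K)$.
  The interpretation obtained by evaluating at $\varphi'$ is the image under $g$ of the one obtained at $\varphi$.
  It therefore satisfies the conclusion, and the remaining terms take the values $g \cdot y_i$.

  Since $I_i$ supports $g \cdot y_i$, there is a section $\zeta_i$ over $I_i$ with $\zeta_i(\varphi') = g \cdot y_i$.
  Testing at $\varphi'$ shows that the remaining terms are defined in $\tilde N$ with values represented by the $\zeta_i$, and that all atoms of the conclusion hold in $\tilde N$.

  \emph{The morphism $X_w \to \tilde N$.}
  Let $a$ be a subexpression of $r_v$, and let $I_v$ be the set of coordinates of $v$.
  This set is small, and $E(I_v)$ contains all edges at $v$.
  By property~\ref{itm:action},
  \[
    \varphi \mapsto h(a, \varphi(a))
  \]
  is a section over $I_v$.
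  We send $a$ to its class, which does not depend on the choice of $v$.

  If $a$ is upper, let $\varepsilon(a) = 1$ if $r_{v_0}$ occurs in $a$, and let $\varepsilon(a) = 0$ otherwise.
  The element $h(a, \varepsilon(a))$ is fixed by $\Gamma$.
  We send $a$ to the class of the constant section over $\emptyset$ with this value.
  For $a = r_v$ the two prescriptions agree, by definition of $\Phi_{I_v}$.

  Every defined sum of $X_w$ involves either subexpressions of one $r_v$ or only upper elements.
  Hence property~\ref{itm:sum} shows that our map is a morphism.
  It separates $s_w$ and $t_w$ by property~\ref{itm:distinct}, and it factors through $\eta$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A theory that decides AC identifies $s_w$ and $t_w$ for all $w$.
It therefore has no model as in Proposition~\ref{prop:twisting}.
In this section, we construct such a model from the assumption that free models are small.

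\subsection{Arbitrary Theories}

We equip a subset of an abelian group with the \emph{induced addition}, in which a sum is defined whenever its value lies in the subset.

\begin{proposition}[Lower Bound: Arbitrary Theories]
  \label{prop:superpolynomial}
  Let $T$ be a finite epic PHL theory that decides AC.
  Then there is no $d$ such that $|F(X)| = O(n^d)$ for all term structures $X$ of length $n$.
\end{proposition}
\begin{proof}
  Suppose that the bound holds for an integer $d \geq 1$.
  Let $T$ have width $k$, and choose a power of two $w > 250kd$.
  We verify the hypotheses of Proposition~\ref{prop:twisting} with $r = 25d$.

  \emph{A structure with many symmetries.}
  Let $G$ be the free abelian group on the letters $p$, $c$, and $a_j, b_j$ for $j \in J$.
  Let $\theta : X_w \to G$ be the additive map with
  \[
    \theta(p) = p,
    \qquad
    \theta(x_e) = \sum_{j \,:\, \gamma_j(e) = 1} a_j + \sum_{j \,:\, \gamma_j(e) = -1} b_j.
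  \]
  Every edge lies on a square, so all values of $\theta$ are non-empty multisets.
  Let $B$ be the finite set that consists of all values of $\theta$ and all non-empty submultisets of the $\theta(x_e)$.
  It contains all letters except $c$, and each of its elements is a letter or a sum of two of its elements.

  Call $j$ \emph{unbalanced} in $y \in G$ if $a_j$ and $b_j$ have different coefficients in $y$.
  In $\theta(a)$, the difference of these coefficients is $\gamma_j(a)$.
  Thus no square is unbalanced in $\theta(a)$ if $a$ is upper.
  Every other element of $B$ involves only squares through a single vertex.
  Hence at most $12$ squares are unbalanced in any element of $B$.

  Let
  \[
    \Lambda = \{c, 2c\} \cup \{ y + nc \mid y \in B,\ n \in \Z \},
  \]
  with the induced addition.
  A vector $\nu \in \Z^J$ acts on $G$ by the automorphism that fixes $p$ and $c$ and maps
  \[
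    a_j \mapsto a_j + \nu_j c, \qquad b_j \mapsto b_j - \nu_j c.
  \]
  This action preserves $\Lambda$, so $\Z^J$ acts on $F(\Lambda)$ by functoriality.
  Writing $\gamma_\nu = \sum_j \nu_j \gamma_j$, we have
  \begin{equation}
    \label{eq:shift}
    \nu \cdot \theta(a) = \theta(a) + \gamma_\nu(a)\, c.
  \end{equation}

  For $\beta \geq 1$, let $\Lambda_\beta$ be defined like $\Lambda$, but with $|n| \leq \beta$.
  We regard $\Lambda_\beta$ as a table in the letters $c$ and
  \[
    p' = p - \beta c, \qquad a_j' = a_j - \beta c, \qquad b_j' = b_j - \beta c.
  \]
  These form a basis of $G$ in which all elements of $\Lambda_\beta$ have non-negative coefficients.
  If $y \in B$ is a letter and $n > -\beta$, then $y + nc = (y + (n-1)c) + c$.
  If $y = y_1 + y_2$ in $B$, then $y + nc = (y_1 + nc) + y_2$.
  Finally, $2c = c + c$.
  So $\Lambda_\beta$ is indeed a table.
  By Propositions~\ref{prop:basic} and~\ref{prop:tables}, $F(\Lambda)$ is the directed colimit of the $F(\Lambda_\beta)$, and $\eta : \Lambda \to F(\Lambda)$ is injective.

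  \emph{Counting images.}
  We claim that every $x \in F(\Lambda)$ is moved by at most $25d$ of the unit vectors of $\Z^J$.
  Choose $\beta$ and an element $x' \in F(\Lambda_\beta)$ with image $x$.

  Let $L \geq 2$, and take new letters $u_{j,0}, \dots, u_{j,L}$ for each $j \in J$.
  For $\iota \in [L]^J$, let $\sigma_\iota$ be the substitution that fixes $p'$ and $c$ and maps
  \[
    a_j' \mapsto u_{j,0} + \dots + u_{j,\iota_j - 1},
    \qquad
    b_j' \mapsto u_{j,\iota_j} + \dots + u_{j,L}.
  \]
  Let $Y_L$ consist of the new letters and the elements of all $\sigma_\iota(\Lambda_\beta)$, with the induced addition.
  The displayed initial and final segments can be built one letter at a time within $Y_L$.
  Hence $Y_L$ is a table, and each $\sigma_\iota$ is a morphism $\Lambda_\beta \to Y_L$.

  The multiset $\sigma_\iota(a_j' + b_j')$ does not depend on $\iota$.
  Thus $\sigma_\iota(y)$ depends only on those $\iota_j$ for which $j$ is unbalanced in $y$.
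  For fixed $w$ and $\beta$, it follows that $Y_L$ has $O(L^{12})$ elements, each with $O(L)$ letters, and $O(L^{24})$ defined sums.
  Proposition~\ref{prop:tables} and our assumption give
  \begin{equation}
    \label{eq:few}
    |F(Y_L)| = O(L^{25d}).
  \end{equation}

  Suppose that $F(\sigma_\iota)(x') = F(\sigma_\kappa)(x')$ and that $\iota_j < \kappa_j$ for some $j$.
  We show that the $j$th unit vector fixes $x$.
  Choose weights $n_{l,i} \in \{1,2\}$ for $l \in J$ and $0 < i < L$.
  Let $\rho$ be the additive map to $G$ that fixes $p'$ and $c$ and satisfies
  \[
    \rho(u_{l,0}) = a_l',
    \qquad
    \rho(u_{l,i}) = n_{l,i}\, c \quad (0 < i < L),
    \qquad
    \rho(u_{l,L}) = b_l' - \sum_{0 < i < L} n_{l,i}\, c.
  \]
  Then $\rho \circ \sigma_\iota$ is the action of the vector $\nu(\iota)$ with entries
  \[
    \nu(\iota)_l = \sum_{0 < i < \iota_l} n_{l,i},
  \]
  and likewise for every other index in $[L]^J$.
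  In particular, $\rho$ is a morphism $Y_L \to \Lambda$.
  Applying $F(\rho)$ yields $\nu(\iota) \cdot x = \nu(\kappa) \cdot x$.
  So $\nu(\kappa) - \nu(\iota)$ fixes $x$, for every choice of weights.
  Changing the weight $n_{j,\iota_j}$ from $1$ to $2$ increases this vector by the $j$th unit vector.
  Hence the $j$th unit vector fixes $x$.

  Consequently, $F(\sigma_\iota)(x')$ determines $\iota_j$ for every $j$ whose unit vector moves $x$.
  If there are $q$ such $j$, then $|F(Y_L)| \geq L^q$.
  Letting $L$ tend to infinity in \eqref{eq:few} gives $q \leq 25d$, as claimed.

  \emph{Twisting.}
  The homomorphism $\Z^J \to \Gamma$, $\nu \mapsto \gamma_\nu$, is surjective.
  Let $N \subseteq F(\Lambda)$ be the set of elements that are fixed by its kernel.
  This is a closed subset, hence a model.
  It is invariant under $\Z^J$, so $\Gamma$ acts on it.
  By the claim, each element of $N$ is moved by at most $25d$ of the $\gamma_j$.

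  Set $h(a,n) = \eta(\theta(a) + nc)$.
  By \eqref{eq:shift}, these elements lie in $N$ and have property~\ref{itm:action}.
  Property~\ref{itm:sum} holds because $\theta$ is additive.
  Property~\ref{itm:distinct} holds because $\theta(s_w) = \theta(t_w)$ and $\eta$ is injective on $\Lambda$.
  Proposition~\ref{prop:twisting} now shows that $T$ does not identify $s_w$ and $t_w$, a contradiction.
\end{proof}

\begin{remark}
  Passing to relational Horn logic (RHL) does not help as long as the theory is strong.
  \citet[Section~4.3]{semantics} translates each finite strong RHL theory into a finite epic PHL theory with an equivalent category of models, and the equivalence preserves carriers and the original relations.
  Proposition~\ref{prop:superpolynomial} therefore applies to every finite strong RHL theory that represents $+$ by a ternary relation with its functionality axiom.
  In particular, no such theory that is surjective decides AC.
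\end{remark}

\subsection{Additive Theories}

The input used in the last proof grows with the range $\beta$ of shifts, over which we have no control.
We now avoid this loss by letting the shifts take place in a separate model.
A map between abelian groups is \emph{affine} if it is a homomorphism plus a constant.

\begin{definition}
  \label{def:additive}
  An \emph{additive model} is a model $M$, together with an abelian group $A_\sigma \supseteq M_\sigma$ for each sort $\sigma$, such that the following conditions hold:
  \begin{enumerate}
    \item Each partial function of $M$ is a restriction of an affine map $A_{\sigma_1} \times \dots \times A_{\sigma_n} \to A_\sigma$.
    \item The operation $+$ is total on $M_\Ex$ and agrees with the addition of $A_\Ex$.
    \item There are $o, z \in A_\Ex$ with $z \neq 0$ such that $o + nz \in M_\Ex$ for all $n \in \Z$.
  \end{enumerate}
  When expressions may contain a unit, we also require that the constant $0$ denotes the neutral element of $A_\Ex$.
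  A theory is \emph{additive} if it has an additive model.
\end{definition}

There is no condition on the predicates of $M$.

\begin{proposition}
  \label{prop:additive-examples}
  Suppose that $T$ decides AC.
  Then $T$ is additive in each of the following cases:
  \begin{enumerate}
    \item $\Ex$ is the only sort, and $+$ is the only function symbol.
    \item $+$ is the only function symbol with values in $\Ex$, and every equality of sort $\Ex$ in a conclusion has the same multiset of variables on both sides.
  \end{enumerate}
  The same holds for ACU, with the symbols $+$ and $0$ in place of $+$.
\end{proposition}
\begin{proof}
  1.\ Let $W$ be the structure of all expressions in a single letter.
  It is a directed union of term structures.
  By Proposition~\ref{prop:basic}, $\eta : W \to F(W)$ identifies exactly the expressions of equal content.
  It is surjective, because the functions of $W$ are total.
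  Thus $F(W)$ is the additive structure of the positive integers, or of the non-negative integers in the case of ACU, together with some predicates.

  Sequences in $F(W)$, taken up to eventual equality, form a directed colimit of products and hence a model.
  Consider the sequences that are eventually of the form $i \mapsto qi + n$ with integers $q \geq 1$ and $n$.
  In the case of ACU, include the zero sequence as well.
  These form a closed subset $M$.
  Identifying each sequence with the pair $(q,n)$, we obtain an additive model with $A_\Ex = \Z^2$, $o = (1,0)$ and $z = (0,1)$.

  2.\ Interpret $\Ex$ as $\Z$ and every other sort as the zero group.
  Let all functions be total, and let all predicates hold everywhere.
  Then every conclusion is true under every interpretation.
  Take $o = 0$ and $z = 1$.
\end{proof}

Fix an additive model $M$.
A \emph{valuation} $\alpha$ assigns an element of $M_\Ex$ to each letter of $X_w$.
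Since $+$ is total, it extends uniquely to a morphism $\hat\alpha : F(X_w) \to M$.
For $g \in \Gamma$, we write $\alpha + gz$ for the assignment that sends each letter $y$ to $\alpha(y) + g(y) z$.
If $\omega$ is the valuation with constant value $o$, then $\omega + gz$ is a valuation for all $g$.

\begin{proposition}
  \label{prop:linear-part}
  For each $x \in F(X_w)$ of sort $\sigma$, there is a unique homomorphism $\lambda_x : \Gamma \to A_\sigma$ such that
  \[
    \hat\alpha'(x) - \hat\alpha(x) = \lambda_x(g)
  \]
  whenever $\alpha$ and $\alpha' = \alpha + gz$ are valuations.
\end{proposition}
\begin{proof}
  By Proposition~\ref{prop:basic}, $x$ is the value of a term in the letters.
  Composing the affine maps of its function symbols shows that $\alpha \mapsto \hat\alpha(x)$ is a restriction of an affine map.
  Let $\lambda_x(g)$ be the value of its linear part on $gz$.
  Uniqueness follows by taking $\alpha = \omega$.
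\end{proof}

\begin{proposition}
  \label{prop:disjoint-squares}
  Let $T$ be an additive theory of width $k$ that decides AC.
  Let $m \geq 1$ and $w > 480km$.
  Then there are an element $x \in F(X_w)$ and $m$ pairwise vertex-disjoint squares $j$ with $\lambda_x(\gamma_j) \neq 0$.
\end{proposition}
\begin{proof}
  Suppose not.
  For each $x$, choose a maximal family of vertex-disjoint squares with $\lambda_x(\gamma_j) \neq 0$.
  The family covers fewer than $4m$ vertices, and every square with $\lambda_x(\gamma_j) \neq 0$ contains one of them.
  Hence there are at most $48m$ such squares.

  The product $F(X_w) \times M^\Gamma$ is a model.
  Let $N$ consist of the pairs $(x,y)$ such that
  \[
    y(g) - y(0) = \lambda_x(g) \quad \text{for all } g \in \Gamma.
  \]
  This subset is closed.
  Indeed, suppose that a function symbol $f$ maps elements $(x_i, y_i) \in N$ to $(x,y)$, and let $f_0$ be the linear part of its affine map.
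  Then
  \[
    y(g) - y(0) = f_0(\lambda_{x_1}(g), \dots, \lambda_{x_n}(g)) = \lambda_x(g),
  \]
  where the second equality follows by evaluating $x = f(x_1, \dots, x_n)$ under $\omega + gz$ and $\omega$.
  So $N$ is a model.

  Let $g' \in \Gamma$ act on $N$ by sending $(x,y)$ to $(x,\, g \mapsto y(g + g'))$.
  This is an automorphism, and it fixes $(x,y)$ if and only if $\lambda_x(g') = 0$.
  Thus each element of $N$ is moved by at most $48m$ squares.
  For $a \in X_w$ with $\ell(a)$ occurrences of letters, set
  \[
    h(a,n) = \bigl(\eta(a),\ g \mapsto \ell(a)\, o + (g(a) + n) z\bigr).
  \]
  The second component takes values in $M_\Ex$, which contains $o + \Z z$ and is closed under addition.
  Since $\lambda_{\eta(a)}(g) = g(a) z$, the pair lies in $N$.
  Properties~\ref{itm:sum} and~\ref{itm:action} of Proposition~\ref{prop:twisting} follow from the formula.
  Property~\ref{itm:distinct} holds because $\ell(s_w) = \ell(t_w)$ and $z \neq 0$.
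  With $r = 48m$, we conclude that $T$ does not identify $s_w$ and $t_w$, a contradiction.
\end{proof}

It remains to find one small input in which $m$ disjoint squares can be switched on and off independently.

\begin{definition}
  Let $m \geq 1$, take letters $u_0, \dots, u_m$, and let $U = u_0 + \dots + u_m$.
  The table $D_m$ consists of the letters and the values of the following sums, which are its defined sums:
  \begin{enumerate}
    \item
      The sums that build the segments $u_0 + \dots + u_j$ and $u_j + \dots + u_m$ one letter at a time.
    \item
      The sums $U + u_j$ for $1 \leq j \leq m$, and for $1 \leq j < m$ the sums
      \[
        (u_0 + \dots + u_{j-1}) + (u_{j+1} + \dots + u_m) = U - u_j.
      \]
    \item
      The sums $(iU + \varepsilon u_j) + (U + \varepsilon' u_j)$, where $1 \leq i \leq 5$, $1 \leq j \leq m$, and $\varepsilon$, $\varepsilon'$ and $\varepsilon + \varepsilon'$ lie in $\{-1,0,1\}$.
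    \item
      The sums $2^i \cdot 6U + 2^i \cdot 6U$ for $i \geq 0$ with $2^{i+1} \leq m^4$.
  \end{enumerate}
\end{definition}

Note that $U - u_m$ is an initial segment, so all summands above belong to $D_m$.
The table has size $O(m)$, and its elements have $O(m^5)$ letters.

\begin{proposition}[Lower Bound: Additive Theories]
  \label{prop:exponential}
  There is a sequence of term structures $Z_m$, with $O(m)$ elements and of length $O(m^6)$, that has the following property.
  If $T$ is a finite additive epic PHL theory of width $k$ that decides AC, then
  \[
    |F(Z_m)| \geq 2^m \quad \text{for all } m \geq (960k)^3.
  \]
\end{proposition}
\begin{proof}
  Let $Z_m$ be the term structure that Proposition~\ref{prop:tables} associates to $D_m$.
  It suffices to show that $|F(D_m)| \geq 2^m$.
  Let $w$ be the least power of two greater than $480km$.
  Then $w \leq 960km$, so $w^3 \leq m^4$.
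  Choose $x$ and $m$ squares as in Proposition~\ref{prop:disjoint-squares}, and number these squares $1, \dots, m$.

  For $P \subseteq [m]$, let $\psi_P$ be the additive map on $X_w$ with
  \[
    \psi_P(p) = U,
    \qquad
    \psi_P(x_e) = U + \sum_{j \in P} \gamma_j(e)\, u_j.
  \]
  A vertex $v$ lies on at most one chosen square $j$, and then $\gamma_j$ has opposite signs on the two edges of that square at $v$.
  Hence each sum inside $r_v$ is mapped to a sum of the third kind, and $\psi_P(r_v) = 6U$.
  Each sum of upper elements is mapped to a sum of the fourth kind, since $w^3/2 \leq m^4$.
  Thus $\psi_P$ is a morphism $X_w \to D_m$.

  Let $\rho_0 : D_m \to M$ be the morphism that sends every letter to $o$.
  For $j \in [m]$, let $\rho_j$ send $u_j$ to $o + z$, $u_0$ to $o - z$, and all other letters to $o$.
  All these morphisms agree on $U$.
  As valuations of the letters of $X_w$, we therefore have
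  \[
    \rho_j \circ \psi_P =
    \begin{cases}
      \rho_0 \circ \psi_P + \gamma_j z & \text{if } j \in P, \\
      \rho_0 \circ \psi_P & \text{otherwise.}
    \end{cases}
  \]
  Extend $\rho_0$ and $\rho_j$ to $F(D_m)$.
  By Proposition~\ref{prop:linear-part}, their values on $F(\psi_P)(x)$ differ by $\lambda_x(\gamma_j) \neq 0$ if $j \in P$, and they are equal otherwise.
  So the element $F(\psi_P)(x)$ determines $P$, and there are $2^m$ such elements.
\end{proof}

\subsection{Theories with a Unit}

The inputs $Z_m$ are small as structures, but they are long when written out, because every letter of $X_w$ has to be mapped to a non-empty sum.
A unit allows us to erase most of the letters.
This gives a bound that matches Proposition~\ref{prop:standard}.

Suppose now that the signature contains a constant $0$ of sort $\Ex$ and that expressions may contain it.
In a term structure, the constant denotes the expression $0$ if that expression is present.
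A theory that decides ACU also decides AC, so all previous results apply to it.

\begin{proposition}[Lower Bound: Theories with a Unit]
  \label{prop:unit}
  Let $T$ be a finite additive epic PHL theory that decides ACU.
  Then for every $m \geq 1$ there is a term structure $X$ of length at most $83m$ with $|F(X)| \geq 2^m$.
\end{proposition}
\begin{proof}
  Choose $w$, $x$ and squares $1, \dots, m$ as in Proposition~\ref{prop:disjoint-squares}.
  Take letters $a_j$ and $b_j$ for $j \in [m]$.
  In $s_w$ and $t_w$, replace $r_v$ by $a_j + b_j$ if $v$ lies on the chosen square $j$, and delete all other summands $r_v$.
  Each square has two vertices in each colour class, so the resulting expressions $s'$ and $t'$ have $8m - 1$ symbols each.

  Working from the letters upwards, replace every subexpression $a$ of $s'$ and $t'$ by $0 + (a + 0)$.
  This multiplies the number of symbols by five.
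  Let $X$ be the term structure of the two resulting expressions, together with $0 + 0$ and all $b_j + a_j$.
  Its length is $10(8m - 1) + 3 + 3m \leq 83m$.

  Since $T$ decides ACU, all elements of $X$ with content $y$ have the same image $[y] \in F(X)$.
  By construction, $[y] + [y']$ is defined and equal to $[y + y']$ in the following cases:
  \begin{itemize}
    \item One of $y, y'$ is empty, and the other is empty or the content of a subexpression of $s'$ or $t'$.
    \item The pair $(y,y')$ is $(a_j, b_j)$ or $(b_j, a_j)$.
    \item $y$ and $y'$ are the contents of the two summands of a sum in $s'$ or $t'$.
  \end{itemize}

  For $P \subseteq [m]$, assign a multiset to each letter of $X_w$ as follows.
  If $e$ lies on the chosen square $j$ and $j \in P$, assign $a_j$ to $x_e$ when $\gamma_j(e) = 1$, and assign $b_j$ when $\gamma_j(e) = -1$.
  If $j \notin P$, exchange the roles of $a_j$ and $b_j$.
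  Assign the empty multiset to all other letters.
  Then $r_v$ has the value $a_j + b_j$ if $v$ lies on square $j$, and the empty value otherwise, regardless of $P$.
  Thus every sum of $X_w$ falls under one of the three cases.
  We obtain a morphism $X_w \to F(X)$, and hence a morphism $\psi_P : F(X_w) \to F(X)$.

  For $j \in [m]$, let $\rho_j : F(X) \to M$ be the morphism that sends $a_j$ to $o + z$ and every other letter to $o$.
  The valuation $\rho_j \circ \psi_P$ depends only on whether $j \in P$, and its two possible values differ by $\gamma_j z$.
  By Proposition~\ref{prop:linear-part}, the two corresponding values of $\rho_j(\psi_P(x))$ differ by $\lambda_x(\gamma_j) \neq 0$.
  So $\psi_P(x)$ determines $P$, and $|F(X)| \geq 2^m$.
\end{proof}

\begin{corollary}
  Let $T$ be a finite additive epic PHL theory that decides ACU.
  For $n \geq 83$, some input of length at most $n$ has a free model with at least $2^{\lfloor n/83 \rfloor}$ elements.
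  The theory $T_\mathrm{ACU}$ is additive and decides ACU, and its free models on such inputs have at most $2^n$ elements.
\end{corollary}
\begin{proof}
  Combine Propositions~\ref{prop:standard}, \ref{prop:additive-examples} and~\ref{prop:unit}.
\end{proof}

\end{document}
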